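# Sorted Monte Carlo Has the Optimal Worst-Case Cost Exponent for Portfolio Risk Measures under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing value-at-risk or expected shortfall at tail level $p$ by sorting plain Monte Carlo samples takes about $1/p$ samples. We show that, under the randomized strong exponential time hypothesis (SETH), this exponent cannot be improved in the worst case. Consider long-short portfolios of lognormal stocks with equal position sizes, equal volatilities and nearly zero correlations. If $\kappa<1$, no algorithm running in time $p^{-\kappa}$ times a polynomial in the portfolio size approximates either risk measure within any constant factor, although it is given the whole model. Sorted Monte Carlo attains every $\kappa>1$. The same holds for long-short portfolios of any fixed non-polynomial instrument on Gaussian factors, under polynomial growth, Lipschitz and computability conditions. We give applications to a long-only portfolio with stochastic volatility, to intra-horizon risk, and to the delta-gamma approximation.

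*Key words:* relative errors, importance sampling, total execution time, fine-grained complexity, Hermite expansions.

## 1. Introduction

The value-at-risk (VaR) and expected shortfall (ES) of a large portfolio are usually found by simulation. The simplest method draws losses from the model and sorts them. Only a fraction $p$ of the draws falls in the tail at level $p$, so a large literature seeks to remove the resulting factor $1/p$ by importance sampling.

Jiang and Kou, in *Simulating Risk Measures with Estimated Relative Errors*, argue that methods should be compared by total execution time, including the time spent evaluating the error. By that criterion, their experiments find sorted Monte Carlo competitive down to $p=0.001$. They suggest that importance sampling may be preferable at lower levels, and raise the question of extending it to dependent samples.

This paper asks whether *any* method, charged for all its work, can guarantee a better power of $1/p$ than sorting. For several standard portfolio models the answer is no, unless Boolean satisfiability has much faster algorithms than are now known.

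### 1.1. Three Model Settings and the Contribution

First, the model is fully visible. An algorithm receives every position and every factor loading. It may optimize a change of measure, split paths, or avoid simulation altogether.

Secondly, we count total execution time, including set-up. We allow an arbitrary polynomial in the input length $\ell$ and ask for the best $\kappa$ in a bound $\ell^{O(1)}p^{-\kappa}$.

Thirdly, accuracy is the relative error of the risk measure itself. This can be much less demanding than relative accuracy for a tail probability. For example, the normal quantiles at levels $p$ and $\sqrt p$ differ asymptotically only by a factor $\sqrt2$.

The contribution is threefold.

1. Under SETH, the best exponent is exactly 1 for long-short portfolios of lognormal stocks, or of any fixed regular non-polynomial instrument. The lower bound holds for every constant approximation factor, and even for checking a proposed VaR. See Theorems 1 and 2.
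2. Under SETH, the exponent is also 1 for an equally weighted *long-only* portfolio in a geometrically $\alpha$-mixing stochastic volatility model. See Theorem 4.
3. Among regular instruments of polynomial growth held long or short, only those of degree at most two admit relative error $\varepsilon$ in time polynomial in $\ell$, $1/\varepsilon$ and $\log(1/p)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. See Theorem 5.

### 1.2. Literature Review

Asymptotically efficient estimators are known for quadratic losses (Glasserman et al. 2000), for sums of correlated lognormals (Asmussen et al. 2011, Botev et al. 2017), and for a wide class of asymptotically homogeneous losses (Deo and Murthy 2021). Gulisashvili and Tankov (2016) give tail asymptotics and importance samplers for sums and differences of lognormals. These results fix the portfolio as $p\to0$. They are consistent with ours, in which the portfolio has $p^{-o(1)}$ positions.

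Table 1 lists the closest negative results.

**Table 1. Some lower bounds and obstructions**

| Source | Scope |
|---|---|
| Dagum et al. (2000) | Algorithms that see only samples |
| Glasserman and Wang (1997), Chatterjee and Diaconis (2018) | A given change of measure |
| Arief et al. (2021), Ben Gal (2026) | Black-box estimators and error diagnostics |
| Arora et al. (2011) | Valuing structured derivatives, under a planted subgraph assumption |
| This paper | All algorithms, explicit model, matching exponent, under SETH |

A matching exponent for VaR and ES against all algorithms appears to be new. The proof borrows two ideas. One is the Chebyshev approximation of a conjunction (Nisan and Szegedy 1994); Ahle et al. (2016) used Chebyshev polynomials to create gaps in SETH reductions. The other is the extraction of monomials from a non-polynomial activation function by finite differences (Leshno et al. 1993, Mhaskar 1996). The additional work is to realize the approximation with unit positions and idiosyncratic noise, far into the tail, without loss in the exponent.

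Section 2 states the bounds, and Section 3 describes the hard portfolios. Sections 4 and 5 give applications. The regularity conditions and quoted results are in the appendices, and the proofs are in the E-Companion.

## 2. Analysis of Total Execution Time

We take losses to be positive. For a loss $L$ and $0<p\le1/4$, define

$$v(p)=\inf\{x:P(L>x)\le p\},\qquad c(p)=\min_x\{x+E(L-x)^+/p\}.$$

The sorted Monte Carlo estimators $v_N,c_N$ are these quantities for the empirical distribution of $N$ samples. We call $\hat\rho$ a *$K$-approximation* of $\rho$ if

$$K^{-1}\le\frac{\max(\hat\rho,1)}{\max(\rho,1)}\le K.$$

The floor of one monetary unit removes any difficulty caused by a risk measure near zero.

### 2.1. Two Portfolio Models

Let $X\in\mathbb R^d$ and $Z_1,\dots,Z_m$ be independent and standard normal. Given rational loadings $a_i$ with Euclidean norm $|a_i|\le1$, put

$$Y_i=\langle a_i,X\rangle+\sqrt{1-|a_i|^2}\,Z_i .$$

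A portfolio of $m$ unit positions in a fixed instrument $\varphi$ has centered loss

$$L=\sum_{i=1}^m w_i\big[\varphi(\theta_i+Y_i)-E\varphi(\theta_i+Y_i)\big],\qquad w_i\in\{-1,1\}. \tag{1}$$

The input is the list of all $(w_i,\theta_i,a_i)$, together with $p$.

**Model I: Lognormal stocks.** Here $\varphi(y)=e^{sy-s^2/2}$ for a fixed rational $s>0$, and every $\theta_i=0$. By put-call parity, portfolios of long and short at-the-money calls and puts contain this model.

**Model II: A general instrument.** Here $\varphi$ satisfies the polynomial growth, Lipschitz and computability conditions of Appendix A. The rational shifts $\theta_i$ set the moneyness and satisfy $|\theta_i|\le m$. Examples are a Black–Scholes put as a function of the log price, and a call or straddle with normal price changes.

### 2.2. Matching Bounds

**THEOREM 1. (Sorted Monte Carlo)** *In Model I or II, for every $\delta>0$ there is $C=C(\varphi,\delta)$ with the following property. If $0<\varepsilon<1$, then with $N\ge Cm^C\varepsilon^{-2-\delta}p^{-1-\delta}$ i.i.d. samples,*

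$$P\big(|v_N-v(p)|\le\varepsilon,\ |c_N-c(p)|\le\varepsilon\big)\ge3/4 .$$

*In particular, for fixed $K>1$ and $\kappa>1$, both risk measures can be $K$-approximated with probability at least $2/3$ in time $\ell^{O(1)}p^{-\kappa}$.*

*Proof.* See E-Companion EC.1. □

We use the randomized form of the hypothesis of Impagliazzo and Paturi (2001).

**SETH.** *For every $\delta>0$ there is $k$ such that no randomized algorithm with error probability at most $1/3$ decides $k$-SAT on $n$ variables in time $O(2^{(1-\delta)n})$.*

**THEOREM 2. (All algorithms)** *Consider Model I, or Model II with $\varphi$ not a polynomial. Fix $\kappa\ge0$ and $K\ge2$. Suppose a randomized algorithm running in time $\ell^{O(1)}p^{-\kappa}$ performs one of the following tasks with probability at least $2/3$.*

*(1) (Estimation) It returns a $K$-approximation of a risk measure $\rho$ satisfying $v(p)\le\rho\le c(p^2)$.*

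*(2) (Evaluation) Given also a number $x\ge1$, it accepts if $|x-v(p)|\le0.01\,v(p)$ and rejects if $v(p)\ge Kx$.*

*Then, for every $k$ and $\delta>0$, $k$-SAT has a randomized algorithm with running time $O(2^{(\kappa+\delta)n})$. Hence SETH implies $\kappa\ge1$. These conclusions hold even if the algorithm works only on inputs with*

$$\sum_iw_i=0,\qquad d\le\log_2\frac1p,\qquad \max_i|a_i|\le\frac1{\log(1/p)},\qquad \log m\le\Big(\log\frac1p\Big)^{0.9}. \tag{2}$$

*Proof.* See E-Companion EC.3. □

Part (1) covers VaR, ES and the median shortfall $v(p/2)$. Under SETH, the two theorems identify 1 as the infimum of the attainable exponents for VaR and ES in these models, for every $K>1$. Accepting an error of a factor 1000 therefore gives the same exponent as demanding an error of 1%.

REMARKS. 1. If 3-SAT merely requires exponential randomized time, Theorem 2 still excludes all sufficiently small $\kappa>0$.

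2. The proof also gives a $2^{\kappa n+o(n)}$ satisfiability algorithm for circuits of linear size and logarithmic depth. So it suffices to assume that this more general problem requires time $2^{(1-o(1))n}$.

## 3. Portfolios with Hidden Tail Risk

The lower bound rests on an unconditional construction. A *local system* on $n$ Boolean variables is a list of at most $n^{1.02}$ constraints, each given by a truth table on at most $n^{0.02}$ variables. We also require that it has at most $2^{n-2}$ solutions.

**THEOREM 3.** *Consider Model I, or Model II with $\varphi$ not a polynomial. Let $n$ be sufficiently large and put $p=2^{-n-\lceil n/\sqrt{\log n}\rceil}$. From a local system one can compute, in deterministic time $\exp(O(n^{0.8}\log n))$, a number $\sigma\ge n^2$ and a portfolio on factors $X_0,\dots,X_n$ satisfying (2), with the following properties.*

*(1) If the system has no solution, the ES of $|L-\sigma X_0|$ at level $e^{-2n}$ is at most $\sigma/n$. Consequently*

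$$v(p)=(1+o(1))\,\sigma\sqrt{2\log(1/p)},\qquad c(p^2)\le5\sigma\sqrt n .$$

*(2) If the system has a solution, then $P(L\ge n^2\sigma/2)\ge10p$. Consequently $v(p)\ge n^2\sigma/2$.*

*Proof.* See E-Companion EC.2. □

In the first case the normal approximation is accurate well beyond level $p$. In the second it understates VaR by an unbounded factor.

The construction has four steps.

1. The sign of $\sin X_j$ represents the $j$th variable. Each assignment then has probability $2^{-n}$, which preserves the exponent.
2. A Chebyshev polynomial turns the system into a trigonometric polynomial that detects solutions. Its frequencies have length at most $n^{0.28}$.
3. At tail level $e^{-2n}$, such a wave is determined by its Hermite terms of degree at most $n^{0.8}$.
4. Finite differences in the loadings produce these terms, and diversification controls the idiosyncratic noise.

Since the degree is sublinear in $n$, the portfolio has only $2^{o(n)}$ positions.

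## 4. Application 1: Dependent Samples and Intra-Horizon Risk

Short positions are unnecessary once volatility is stochastic. Hold one dollar in each of $m$ stocks, so that

$$L_t=-\sum_{i=1}^m V_{i,t}\,\xi_{i,t},\qquad \log V_{i,t}=0.6\log V_{i,t-1}+\zeta_{i,t}. \tag{3}$$

Here $(\xi_t)$ and $(\zeta_t)$ are independent i.i.d. sequences of Gaussian vectors with standard normal coordinates. Their correlations, in the factor form of Section 2.1, are the input.

This is a multivariate model of the type in Harvey et al. (1994). Each stock follows the volatility recursion in Table 4 of Jiang and Kou, without the leverage correlation.

**THEOREM 4. (Dependent samples)** *Consider the stationary version of (3).*

*(1) The losses are $\alpha$-mixing with $\alpha(k)\le0.6^k/4$. Theorem 1 holds for $N$ consecutive losses from one run.*

*(2) Assume SETH and fix $\kappa<1$ and $K>1$. No algorithm running in time $\ell^{O(1)}p^{-\kappa}$ gives a $K$-approximation of the stationary VaR, or of the stationary ES, with probability at least $2/3$. This holds even if all correlations between the innovations of different stocks are at most $(\log(1/p))^{-2}$ in absolute value.*

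*Proof.* See E-Companion EC.4. □

Thus, under SETH, no extension of importance sampling to dependent samples improves the worst-case exponent in this model.

Next view Model I as the time-one value of a portfolio of driftless geometric Brownian motions. Its loss process $(L(t))_{0\le t\le1}$ is a martingale. Following Bakshi and Panayotov (2010), let VaR-I be the VaR of $\max_{t\le1}L(t)$ at level $p$.

**COROLLARY 1.** *In Model I, the lower bound of Theorem 2(1) applies to VaR-I.*

*Proof.* We use the classical comparison $v(p)\le\text{VaR-I}\le c(p)$. The first inequality is clear. If $0<x<\text{VaR-I}$, the event $A=\{\max_tL(t)\ge x\}$ has probability greater than $p$. Doob's inequality gives $x\le E[L(1)\mid A]\le c(p)$. Since also $c(p)\ge EL(1)=0$, the second inequality follows. □

## 5. Application 2: The Delta-Gamma Approximation

The efficiency theory of Glasserman et al. (2000) concerns quadratic losses. For guarantees that are uniform over long-short portfolios, that restriction is necessary.

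**THEOREM 5.** *Consider Model II, and call an algorithm fully polynomial if its running time is polynomial in $\ell$, $1/\varepsilon$ and $\log(1/p)$.*

*(1) If $\varphi$ is a polynomial of degree at most two, a fully polynomial algorithm gives $(1+\varepsilon)$-approximations of VaR and ES.*

*(2) For every other $\varphi$, no fully polynomial randomized algorithm does so for either risk measure with probability at least $2/3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* See E-Companion EC.5. □

Part (1) is a standard consequence of diagonalization. Part (2) uses the cubic form with which Nesterov (2003) proved optimization on the sphere to be hard. The new point is that any one non-quadratic instrument can reproduce that form.

## 6. Conclusion

Under SETH, sorted Monte Carlo has the best worst-case exponent in $1/p$ for the lognormal, non-polynomial and stochastic volatility portfolios studied here. A guarantee of a better exponent must use additional structure of the portfolio.

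The results should be read with care. They are asymptotic and worst-case, the hard portfolios are specially constructed, and the constants are very large. They do not predict the performance of importance sampling on a particular portfolio at $p=0.001$. We have not shown that the factor $\varepsilon^{-2}$ is necessary. Nor have we determined the exponent for polynomial instruments of degree at least three, or for portfolios containing only short at-the-money options.

## Appendix A: Regularity Conditions

Model II assumes the following.

1. **Assumption A.** There is an integer $A\ge1$ such that, for every $T\ge0$, both $|\varphi|$ and the Lipschitz constant of $\varphi$ are at most $A(1+T)^A$ on $[-T,T]$.
2. **Assumption B.** For rational $y$, the value $\varphi(y)$ can be computed within $\eta$ in time polynomial in $|y|$, the length of $y$, and $1/\eta$.

## Appendix B: Quoted Results

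Write $Z$ for a standard normal variable, $\Phi$ for its distribution function, and $\mathrm{He}_j$ for the monic Hermite polynomials.

1. **Gaussian isoperimetry** (Borell 1975). If $W$ is a $\Lambda$-Lipschitz function of a standard normal vector and $t\ge0$, then $P(W\le x+\Lambda t)\ge\Phi(\Phi^{-1}(P(W\le x))+t)$.
2. **Hypercontractivity** (Janson 1997, Chapter 5). For $r\ge2$, $\|\mathrm{He}_j(Z)\|_r\le(r-1)^{j/2}\sqrt{j!}$.
3. **Sparsification** (Impagliazzo et al. 2001). Fix $k$ and $\delta>0$. In time $2^{\delta n}n^{O(1)}$, a $k$-CNF on $n$ variables can be written as a disjunction of at most $2^{\delta n}$ $k$-CNFs on the same variables, each with $O(n)$ clauses.
4. **Depth reduction** (Valiant 1977). Fix $\delta>0$. In a fan-in-two circuit of size $O(n)$ and depth $O(\log n)$, one can find in polynomial time $O(n/\log\log n)$ wires whose removal leaves depth at most $\delta\log_2n$.
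5. **Clique number** (Motzkin and Straus 1965). In a graph with clique number $k$, the maximum of $\sum_{\text{edges }\{u,v\}}t_ut_v$ over probability vectors $t$ is $(1-1/k)/2$.

## References

Ahle, T. D., Pagh, R., Razenshteyn, I., Silvestri, F. 2016. On the complexity of inner product similarity join. *Proc. PODS*.

Arief, M., Bai, Y., Ding, W., He, S., Huang, Z., Lam, H., Zhao, D. 2021. Certifiable deep importance sampling for rare-event simulation of black-box systems. arXiv:2111.02204.

Arora, S., Barak, B., Brunnermeier, M., Ge, R. 2011. Computational complexity and information asymmetry in financial products. *Communications of the ACM* **54**(5) 101–107.

Asmussen, S., Blanchet, J., Juneja, S., Rojas-Nandayapa, L. 2011. Efficient simulation of tail probabilities of sums of correlated lognormals. *Annals of Operations Research* **189** 5–23.

Bakshi, G., Panayotov, G. 2010. First-passage probability, jump models, and intra-horizon risk. *Journal of Financial Economics* **95** 20–40.

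Ben Gal, E. 2026. Finite-sample lower bounds for estimating the relative variance in importance sampling. arXiv:2612.08027.

Borell, C. 1975. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* **30** 207–216.

Botev, Z. I., Salomone, R., Mackinlay, D. 2017. Accurate computation of the distribution of sums of dependent log-normals with applications to the Black–Scholes model. arXiv:1705.03196.

Chatterjee, S., Diaconis, P. 2018. The sample size required in importance sampling. *Annals of Applied Probability* **28** 1099–1135.

Dagum, P., Karp, R., Luby, M., Ross, S. 2000. An optimal algorithm for Monte Carlo estimation. *SIAM Journal on Computing* **29** 1484–1496.

Deo, A., Murthy, K. 2021. Achieving efficiency in black-box simulation of distribution tails with self-structuring importance samplers. arXiv:2102.07060.

Glasserman, P., Heidelberger, P., Shahabuddin, P. 2000. Variance reduction techniques for estimating value-at-risk. *Management Science* **46** 1349–1364.

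Glasserman, P., Wang, Y. 1997. Counterexamples in importance sampling for large deviations probabilities. *Annals of Applied Probability* **7** 731–746.

Gulisashvili, A., Tankov, P. 2016. Tail behavior of sums and differences of log-normal random variables. *Bernoulli* **22** 444–493.

Harvey, A., Ruiz, E., Shephard, N. 1994. Multivariate stochastic variance models. *Review of Economic Studies* **61** 247–264.

Impagliazzo, R., Paturi, R. 2001. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* **62** 367–375.

Impagliazzo, R., Paturi, R., Zane, F. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* **63** 512–530.

Janson, S. 1997. *Gaussian Hilbert Spaces*. Cambridge University Press.

Jiang, W., Kou, S. Simulating risk measures with estimated relative errors. Manuscript, National University of Singapore.

Leshno, M., Lin, V. Ya., Pinkus, A., Schocken, S. 1993. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* **6** 861–867.

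Mhaskar, H. N. 1996. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation* **8** 164–177.

Motzkin, T. S., Straus, E. G. 1965. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* **17** 533–540.

Nesterov, Yu. 2003. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71.

Nisan, N., Szegedy, M. 1994. On the degree of Boolean functions as real polynomials. *Computational Complexity* **4** 301–313.

Valiant, L. G. 1977. Graph-theoretic arguments in low-level complexity. *Proc. MFCS* 162–176.

---

# E-Companion

The constant $C$ may change from line to line. It depends only on $\varphi$, and in EC.1 also on $\delta$.

## EC.1. Proof of Theorem 1

Let $T=C_1\sqrt{\log(m/(p\varepsilon))}$. Obtain $\tilde L$ from $L$ by clipping each $Y_i$ to $[-T,T]$, keeping the centering constants. Each $Y_i$ is a unit linear functional of $(X,Z_1,\dots,Z_m)$. Hence $|\tilde L|$ and the Lipschitz constant of $\tilde L$ are bounded by a number $\Lambda\ge1$, where $\Lambda=Cme^{sT}$ in Model I and $\Lambda=C(mT)^C$ in Model II.

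Put $\eta=\varepsilon/(100\Lambda)$. We have $P(L\ne\tilde L)\le2me^{-T^2/2}$ and $\|L-\tilde L\|_4\le Cm^C$. So we can fix $C_1$ large enough that

$$P(L\ne\tilde L)\le\eta p,\qquad E(L-\tilde L)^2\le p .$$

Since $\Lambda^2\le Cm^C(p\varepsilon)^{-\delta}$, it suffices to treat $N\ge100/(\eta^2p)$.

Let $\tilde v$ be the VaR of $\tilde L$. Isoperimetry and the bound $(1-\Phi(z))/\Phi'(z)\le2$ for $z\ge0$ give

$$\tilde v(p')-\tilde v(p'')\le2\Lambda\log(p''/p'),\qquad p'<p''\le1/2 .$$

Set $v_+=v((1-\eta)p)$ and $v_-=v((1+\eta)p)$. Then

$$v_+-v_-\le\tilde v((1-2\eta)p)-\tilde v((1+2\eta)p)\le10\Lambda\eta=\varepsilon/10. \tag{ec.1}$$

Also $P(L>v_+)\le(1-\eta)p$ and $P(L\ge v_-)\ge(1+\eta)p$. By Chebyshev's inequality, $v_N\in[v_-,v_+]$ with probability at least $0.97$. This interval also contains $v=v(p)$.

For ES, let $G_N(x)=x+(Np)^{-1}\sum_{i\le N}(L_i-x)^+$. This convex function has minimum $c_N=G_N(v_N)$. Since $|v|\le\Lambda$,

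$$(L-v)^+\le|L-\tilde L|+2\Lambda1_{\{L>v\}},$$

so $(L-v)^+$ has second moment at most $10\Lambda^2p$. Hence $|G_N(v)-c(p)|\le\Lambda\eta$ with probability at least $0.9$.

By Markov's inequality, with probability at least $0.9$ the fraction of samples above $v$ is at most $10p$. The right derivative of $G_N$ at $v$ then lies in $[-9,1]$, so $0\le G_N(v)-c_N\le9|v_N-v|$. With probability at least $0.77$, all three events occur and $|c_N-c(p)|\le91\Lambda\eta<\varepsilon$.

Perturbing every sample by at most $\varepsilon$ changes each estimator by at most $\varepsilon$. Finite precision therefore costs only a polynomial in $\ell$, $1/\varepsilon$ and $\log(1/p)$ per sample. An absolute error $\varepsilon$ gives a $(1+\varepsilon)$-approximation, which proves the last assertion. □

## EC.2. Proof of Theorem 3

We begin with notation and three lemmas. For $q\ge2$, let

$$\|W\|_{(q)}=\sup\{E[|W|D]:0\le D\le e^q,\ ED=1\}.$$

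This is a norm, equal to the ES of $|W|$ at level $e^{-q}$.

For $a\in\mathbb R^d$, define random variables $h_j(a)$ by

$$e^{t\langle a,X\rangle-t^2|a|^2/2}=\sum_{j\ge0}t^jh_j(a). \tag{ec.2}$$

The series converges in $L^2$ for complex $t$. We have $h_j(ta)=t^jh_j(a)$ for real $t$, and $h_j(a)=|a|^j\mathrm{He}_j(\langle a,X\rangle/|a|)/j!$ for $a\neq0$.

**LEMMA 1.** *(1) If $t=\|W\|_{(q)}$, then $P(|W|>t)\le e^{-q}$ and $E(|W|-t)^+\le e^{-q}t$.*

*(2) For $r\ge1$, $\|W\|_{(q)}\le e^{q/r}\|W\|_r$.*

*(3) For $j\ge1$,*

$$\|h_j(a)\|_{(q)}\le\frac{e(\sqrt q\,|a|)^j}{\sqrt{j!}},\qquad \|h_j(a)\|_{(q)}\le\Big(\frac{5|a|\sqrt{j+q}}{j}\Big)^j .$$

*Proof.* Let $v\ge0$ be the VaR of $|W|$ at level $e^{-q}$. Then $t=v+e^qE(|W|-v)^+$, which gives (1). Part (2) is Hölder's inequality. For (3), combine (2) with hypercontractivity, first with $r=q$ and then with $r=2+q/j$. In the second case use $e^{q/r}\le e^j$, $j!\ge(j/e)^j$ and $e^{3/2}<5$. □

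By part (2), the triangle inequality for $\|\cdot\|_{(q)}$ applies to series converging in $L^2$.

Put $\Psi(\theta)=E\varphi(\theta+Z)$. Differentiating the normal density gives

$$\Psi^{(j)}(\theta)=E[\varphi(\theta+Z)\mathrm{He}_j(Z)],\qquad |\Psi^{(j)}(\theta)|\le\sqrt{j!}\,\|\varphi(\theta+Z)\|_2 . \tag{ec.3}$$

If $Y$ has loading $a$, then (ec.2) gives $E[\mathrm{He}_j(Y)\mid X]=j!\,h_j(a)$. The systematic part of one position is therefore

$$g(\theta,a):=E[\varphi(\theta+Y)\mid X]-\Psi(\theta)=\sum_{j\ge1}\Psi^{(j)}(\theta)h_j(a). \tag{ec.4}$$

The next lemma shows that unit positions can isolate individual terms of this series.

**LEMMA 2. (Replication)** *Let $q\ge2$ and $J,W,R,\Gamma\ge1$ be integers, and let $0<\eta<1$. Let*

$$f=\sum_{r=1}^R\beta_r\Psi^{(j_r)}(\theta_r)h_{j_r}(\omega_r),$$

*where $1\le j_r\le J$, $\omega_r\in\mathbb Z^d$ and $|\omega_r|\le W$. Suppose that $\beta_r,\theta_r$ are rationals in $[-\Gamma,\Gamma]$, with $\theta_r=0$ in Model I. Put $\Xi=(R\Gamma/\eta)(JWq)^J$.*

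*One can compute an integer $H\ge1/\eta$ and a portfolio with $\sum_iw_i=0$ and $|a_i|\le1/q$ such that*

$$\|L/H-f\|_{(q)}\le\eta,\qquad \Big\|\sum_iZ_i'\varphi(\theta_i+Y_i)\Big\|_{(q)}\le\eta H. \tag{ec.5}$$

*Here the $Z_i'$ are additional independent standard normals. Both $m$ and $H$ are at most $(\Xi e^{\sqrt q})^C$ in Model I, and at most $\Xi^C$ in Model II. The running time is polynomial in this bound and the length of the data.*

*Proof.* Let $B\in[1,\Xi^C]$ bound $\|\varphi(\theta+Z)\|_2$ for $\theta=0$ and all $\theta=\theta_r$.

*Step 1: Finite differences.* Let $G\ge J$ be an integer. For $0\le l\le G$, let $b_{j,l}$ be the coefficient of $t^j$ in

$$\prod_{0\le k\le G,\ k\ne l}\frac{t-k}{l-k}.$$

Lagrange interpolation gives $\sum_lb_{j,l}\,l^i=1_{\{i=j\}}$ for $0\le i,j\le G$. Moreover,

$$\sum_l|b_{j,l}|\le\sum_l\frac{(G+1)!}{l!\,(G-l)!}=(G+1)2^G\le4^G .$$

Set $\tau=1/(8GWq)$. By (ec.3), (ec.4) and the first bound in Lemma 1(3), each triple $(j,\theta,\omega)=(j_r,\theta_r,\omega_r)$ satisfies

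$$\Big\|\sum_lb_{j,l}\,g(\theta,l\tau\omega)-\tau^j\Psi^{(j)}(\theta)h_j(\omega)\Big\|_{(q)}\le eB4^G\sum_{i>G}8^{-i}\le B2^{-G}.$$

The same estimates give $\|g(\theta,l\tau\omega)\|_{(q)}\le B$.

With $\lambda_{r,l}=\beta_r\tau^{-j_r}b_{j_r,l}$, we obtain

$$\Big\|\sum_{r,l}\lambda_{r,l}\,g(\theta_r,l\tau\omega_r)-f\Big\|_{(q)}\le R\Gamma B(8GWq)^J2^{-G}. \tag{ec.6}$$

Since $G^J\le(4J)^J2^{G/2}$, the right side is at most $\Xi^C2^{-G/2}$. Choose $G=\lceil C\log\Xi\rceil\ge J$ so that it is at most $\eta/3$. Then

$$U:=\Gamma+\sum_{r,l}\big(\lceil|\lambda_{r,l}|\rceil+1\big)\le\Xi^C .$$

*Step 2: Unit positions.* For each $(r,l)$, take $|\lfloor H\lambda_{r,l}\rfloor|$ positions with the sign of $\lambda_{r,l}$, shift $\theta_r$ and loading $l\tau\omega_r$. There are at most $HU$ such positions in all.

Add positions with zero shift and zero loading until $m=2HU$, choosing their signs so that $\sum_iw_i=0$. All shifts are at most $m$ in absolute value, and all loadings have norm at most $1/(8q)$. The added positions have no systematic part. Hence

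$$\big\|E[L\mid X]/H-f\big\|_{(q)}\le\eta/3+UB/H .$$

*Step 3: Diversification.* Split each $\varphi(\theta_i+Y_i)$ according to whether $|Y_i|\le T$. This gives $L-E[L\mid X]=D_1+D_2$. Let $\Lambda\ge1$ bound $|\varphi(\theta_i+y)|$ for $|y|\le T$.

Given $X$, the summands of $D_1$ are independent, centered and bounded by $2\Lambda$. Hoeffding's inequality gives $\|D_1\|_q\le C\Lambda\sqrt{qm}$. The Cauchy–Schwarz inequality gives $\|D_2\|_1\le3mBe^{-T^2/4}$. By Lemma 1(2),

$$\frac{\|L-E[L\mid X]\|_{(q)}}H\le C\Lambda\sqrt{qU/H}+CUBe^{q-T^2/4}. \tag{ec.7}$$

The same bound holds for $H^{-1}\sum_iZ_i'\varphi(\theta_i+Y_i)$. Its truncated part is conditionally normal with variance at most $m\Lambda^2/H^2$, and its remainder satisfies the same $L^1$ estimate.

Choose $T=C\sqrt{q+\log\Xi}$ so that the last term of (ec.7) is at most $\eta/6$. This choice does not depend on $H$. It gives $\Lambda\le(\Xi e^{\sqrt q})^C$ in Model I and $\Lambda\le\Xi^C$ in Model II.

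Finally choose $H=\lceil(\Lambda\Xi)^C\rceil$ so that the first term of (ec.7) is at most $\eta/6$ and $UB/H\le\eta/3$. Adding the errors proves (ec.5). □

To use Lemma 2, we need derivatives of every order that are not too small.

**LEMMA 3.** *(1) In Model II, $\Psi^{(j)}(\theta)$ can be computed within $\eta$ in time polynomial in $(2j)^j$, $|\theta|$, the length of $\theta$, and $1/\eta$.*

*(2) Consider Model I, or Model II with $\varphi$ not a polynomial. For each $j\ge1$ one can find, in time $(2j)^{Cj}$, a rational $\vartheta_j$ such that*

$$|\vartheta_j|\le(2j)^{Cj},\qquad|\Psi^{(j)}(\vartheta_j)|\ge(2j)^{-Cj}.$$

*In Model I, $\vartheta_j=0$.*

*Proof.* The integrand $\varphi(\theta+y)\mathrm{He}_j(y)\Phi'(y)$ in (ec.3) and its almost everywhere derivative are bounded by $(2j)^{Cj}(1+|\theta|)^Ae^{-y^2/4}$. Riemann sums prove (1).

In Model I, $\Psi^{(j)}(0)=s^j$, which proves (2) in that case.

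In Model II, $\varphi$ is a tempered distribution. Since it is not a polynomial, its Fourier transform is not supported at the origin. Neither is $\hat\Psi(t)=e^{-t^2/2}\hat\varphi(t)$. So there is a complex Schwartz function $\chi$ with $\int\Psi\chi=1$ whose Fourier transform has compact support avoiding the origin.

Define $\chi_j$ by $\hat\chi_j(t)=\hat\chi(t)/(\mathrm it)^j$, so that $\chi_j^{(j)}=\chi$. The derivatives of $\hat\chi_j$ of order at most $A+2$ are bounded by $C^j$. Hence $|\chi_j(\theta)|\le C^j(1+|\theta|)^{-A-2}$. Integration by parts gives

$$1\le C^j\int|\Psi^{(j)}(\theta)|(1+|\theta|)^{-A-2}\,d\theta .$$

By (ec.3), $|\Psi^{(j)}(\theta)|\le C\sqrt{j!}\,(1+|\theta|)^A$. For a large constant $C'$, the range $|\theta|>(2j)^{C'j}$ therefore contributes at most $1/2$ to the right side. So $|\Psi^{(j)}|\ge C^{-j}$ somewhere in the remaining interval.

The bound on $\Psi^{(j+1)}$ shows that half this value is attained on a grid of mesh $(2j)^{-Cj}$. Searching the grid with part (1) proves (2). □

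**Proof of Theorem 3.** There are four steps.

*Step 1: A polynomial that detects solutions.* Let $\nu(z)$ count the constraints violated by $z\in\{-1,1\}^n$. It is a polynomial of degree at most $n^{0.02}$. Put $n'=\lceil n^{1.02}\rceil$ and $D=\lceil n^{0.52}\rceil$. With $T_D$ the Chebyshev polynomial, define

$$Q(t)=T_D\Big(\frac{n'+1-2t}{n'-1}\Big)\Big/\,T_D\Big(\frac{n'+1}{n'-1}\Big).$$

Then $Q(0)=1$. The denominator is at least $\frac12\big((\sqrt{n'}+1)/(\sqrt{n'}-1)\big)^D$, so for large $n$,

$$|Q(t)|\le2e^{-2D/\sqrt{n'}}\le n^{-4},\qquad1\le t\le n'.$$

Let $M$ be the multilinear polynomial equal to $Q(\nu(z))$ on the cube. Its degree is at most $n^{0.55}$.

*Step 2: Reading bits from the factors.* Let $b$ be the least odd integer at least $\log^4n$, and put

$$S(t)=2P\big(\mathrm{Bin}(b,(1+\sin t)/2)>b/2\big)-1 .$$

This is an odd trigonometric polynomial of degree at most $b$, with $|S|\le1$. By Hoeffding's inequality,

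$$S(t)\ge1-n^{-2}\quad\text{when }\sin t\ge1/\log n. \tag{ec.8}$$

Let $u(x)$ be the probability that independent signs with means $S(x_1),\dots,S(x_n)$ solve the system. Since $S$ is odd, $Eu(X)$ is the fraction of assignments that are solutions. Thus $Eu(X)\le1/4$.

Put $F(x)=M(S(x_1),\dots,S(x_n))$. By multilinearity, $F(x)$ is the mean of $Q(\nu)$ under those signs. Hence

$$|F|\le1,\qquad|F-u|\le n^{-4}. \tag{ec.9}$$

Write $F(x)=\sum_{\omega\in\Omega}\hat F(\omega)e^{\mathrm i\langle\omega,x\rangle}$. Each $\omega$ is an integer vector with at most $n^{0.55}$ nonzero entries, all in $[-b,b]$. For large $n$,

$$|\Omega|\le\exp(n^{0.6}),\qquad|\omega|\le n^{0.28},\qquad|\hat F(\omega)|\le1 .$$

Direct expansion computes all the coefficients exactly in time $\exp(O(n^{0.6}))$.

*Step 3: Hermite truncation and replication.* Put $q=2n$ and $J=\lceil n^{0.8}\rceil$. Taking $t=\mathrm i$ in (ec.2) gives

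$$F(X)-EF(X)=\sum_{\omega\in\Omega}\sum_{j\ge1}\gamma_{\omega,j}h_j(\omega),\qquad \gamma_{\omega,j}=e^{-|\omega|^2/2}\,\mathrm{Re}\big(\mathrm i^j\hat F(\omega)\big).$$

Here $|\gamma_{\omega,j}|\le1$. For $j>J$,

$$5|\omega|\sqrt{j+q}/j=O(n^{-0.02})\le1/2 .$$

By the second bound in Lemma 1(3), the terms with $j>J$ have total norm at most $|\Omega|2^{-J}\le n^{-4}$.

Discard those terms and add the term $n^{-2}h_1(e_0)=X_0/n^2$, where $e_0$ is the coordinate vector of $X_0$. By Lemma 3, each remaining coefficient of degree $j$ can be approximated within $n^{-3J}$ by $\beta\Psi^{(j)}(\vartheta_j)$, with $\beta$ rational and $|\beta|\le(2J)^{CJ}$. Since $\|h_j(\omega)\|_{(q)}\le en^J$ for $j\le J$, these approximations add an error of at most $n^{-4}$.

Apply Lemma 2 with $\eta=n^{-4}$. Here $\log\Xi=O(J\log n)$, so $m$, $H$ and the running time are $\exp(O(n^{0.8}\log n))$. The portfolio satisfies (2). Combining the errors with (ec.9), for large $n$,

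$$\big\|L/H-\big(u(X)-Eu(X)+X_0/n^2\big)\big\|_{(q)}\le n^{-3}. \tag{ec.10}$$

Set $\sigma=H/n^2\ge n^2$, and note that $e^{-q}\le p^2$.

*Step 4: The two cases.* If there is no solution, then $u\equiv0$ and $\|L-\sigma X_0\|_{(q)}\le\sigma/n$. Lemma 1(1) gives

$$\Phi^{-1}(1-2p)-1/n\le v(p)/\sigma\le\Phi^{-1}(1-p/2)+1/n .$$

Also $\|X_0\|_{(q)}\le e\sqrt q\le4\sqrt n$, so

$$c(p^2)\le\|L\|_{(q)}\le5\sigma\sqrt n. \tag{ec.11}$$

This proves (1).

Now let $z$ be a solution, and consider the event

$$\{X_0\ge0\}\cap\{z_j\sin X_j\ge1/\log n\text{ for }1\le j\le n\}.$$

The variable $\sin Z$ is symmetric, and $Z$ modulo $\pi$ has bounded density. The event therefore has probability

$$\tfrac12\big(\tfrac12-O(1/\log n)\big)^n\ge11p$$

for large $n$. On this event, (ec.8) gives $u(X)\ge1-1/n$. By (ec.10) and Lemma 1(1), after removing probability at most $p^2$,

$$L/H\ge3/4-1/n-n^{-3}\ge1/2 .$$

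This proves (2). □

## EC.3. Proof of Theorem 2

Apply Theorem 3 to a local system. The resulting input has length $2^{o(n)}$, and $p=2^{-n-o(n)}$. One call to the algorithm thus takes time $2^{\kappa n+o(n)}$.

For task (1), a correct output is at most $5K\sigma\sqrt n$ when there is no solution. It is at least $n^2\sigma/(2K)$ when there is one. Comparing it with $n\sigma$ decides the system for large $n$.

For task (2), take a rational $x=(1+o(1))\sigma\sqrt{2\log(1/p)}$. For large $n$, the algorithm must accept when there is no solution and reject when there is one.

In either case, a majority vote over $O(n)$ calls reduces the error probability to $4^{-n}$.

Now fix $k$ and $0<\delta<1$. Sparsify a given $k$-CNF into at most $2^{\delta n/2}$ formulas with $O(n)$ clauses each. Add to each formula two new variables constrained to be true. For large $n$, the results are local systems. We decide all of them in time $2^{(\kappa+\delta/2)n+o(n)}$, with total error probability tending to zero. □

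For Remark 2, apply depth reduction with $\delta=0.01$. Introduce a variable for each removed wire and constrain it to equal the value at its source. Require the output to be true, and add two variables constrained to be true. This is a local system on $n+o(n)$ variables, solvable exactly when the circuit is satisfiable.

## EC.4. Proof of Theorem 4

For part (1), the vector $\log V_t$ is a linear image of a vector $G_t$ of independent standard Gaussian AR(1) processes with coefficient $0.6$. Conditional expectation from time $t+k$ to time $t$ multiplies Hermite terms of total degree $j$ by $0.6^{kj}$. Its norm on centered square-integrable functions is therefore $0.6^k$.

By the Markov property and the independence of the $\xi_t$, a function of the losses up to time $t$ and a function of the losses from time $t+k$ have correlation at most $0.6^k$ in absolute value. This gives the mixing bound. It also shows that the variance of a sample average is at most $1+2\sum_{k\ge1}0.6^k=4$ times its i.i.d. value.

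The argument of EC.1 uses only Chebyshev's and Markov's inequalities for the sample. It therefore applies with $4N$ in place of $N$, after clipping both $\xi_{i,t}$ and $\log V_{i,t}$ and taking $\Lambda=Cme^{CT}$.

For part (2), the stationary standard deviation of $\log V_{i,t}$ is $s=5/4$. Take the Model I portfolio of Theorem 3 with this $s$, and give $\zeta_t$ its loadings. At a fixed time we may then write $V_{i,t}=e^{s^2/2}\varphi(Y_i)$. Choose

$$-\xi_{i,t}=n^{-1}w_iX'+\sqrt{1-n^{-2}}\,Z_i',$$

with $X',Z_1',\dots,Z_m'$ new independent standard normals. All correlations between different stocks' innovations are at most $n^{-2}\le(\log(1/p))^{-2}$ in absolute value.

Because $\sum_iw_i=0$, we have $\sum_iw_i\varphi(Y_i)=L$. The second bound in (ec.5), with $q=2n$ and $\eta=n^{-4}$, gives

$$L^*:=ne^{-s^2/2}L_t=X'L+D,\qquad\|D\|_{(q)}\le\sigma/n .$$

Suppose there is no solution, and put $y=\|L\|_{(q)}\le5\sigma\sqrt n$, using (ec.11). We have

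$$|X'L|\le y|X'|+|X'|(|L|-y)^+ .$$

By independence and Lemma 1, $\|X'L\|_{(q)}\le4y\sqrt n+y$. Both risk measures of $L^*$ are therefore at most $26n\sigma$.

If there is a solution, then

$$P(X'L\ge n^2\sigma/2)\ge10p\,P(X'\ge1)>1.5p .$$

Since $P(|D|>\sigma/n)\le p^2$, both risk measures of $L^*$ are at least $n^2\sigma/3$.

The ratio of these two bounds tends to infinity. Both exceed 1 after rescaling to $L_t$, because $\sigma\ge n^2$. The argument of EC.3 now applies. □

## EC.5. Proof of Theorem 5

*Part (1).* In Model II, the number $1/\eta$ in EC.1 is polynomial in $m$, $1/\varepsilon$ and $\log(1/p)$. Take $q=\lceil\log(2/(\eta p))\rceil$. By (ec.1) and Lemma 1(1), any $L'$ with $\|L-L'\|_{(q)}\le\varepsilon/2$ has VaR and ES within $\varepsilon$ of those of $L$.

Diagonalization writes $L$ as a constant plus $\sum_{k\le d+m}(\lambda_kU_k^2+\mu_kU_k)$, with independent standard normals $U_k$. The coefficients are polynomially bounded, and numerical diagonalization to inverse polynomial accuracy takes polynomial time.

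Clip the $U_k$ at a polynomial threshold and round them to a grid of inverse polynomial mesh. Round the resulting summands to a common grid of inverse polynomial mesh. By Lemma 1(2), the threshold, meshes and accuracy can be chosen so that the total error in $\|\cdot\|_{(q)}$ is at most $\varepsilon/4$.

Computing the cell probabilities to polynomially many digits adds at most $\varepsilon/4$ more, under a maximal coupling. The resulting $L'$ is a sum of independent lattice variables, each with polynomially many possible lattice values. Convolution computes its distribution, and hence both risk measures, in polynomial time.

*Part (2).* If $\Psi'''\equiv0$, then $t^3\hat\varphi(t)=0$, so $\varphi$ is a polynomial of degree at most two. We can therefore fix a rational $\theta$ with $\gamma=|\Psi'''(\theta)|>0$.

Take a graph with clique number $k\ge2$. Introduce one factor for each vertex and each edge, $d$ in all, and define

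$$f(x)=\sum_{e=\{u,v\}}x_ex_ux_v .$$

Suppose $|x|=1$ and the vertex coordinates have squared norm $t$. By Cauchy–Schwarz and the Motzkin–Straus theorem, the largest value of $f$ is $t\sqrt{1-t}\sqrt{(1-1/k)/2}$. Hence

$$\mu:=\max_{|x|=1}f(x)=\sqrt{\tfrac2{27}(1-1/k)} .$$

Let $x^*$ be a maximizer. Polarization gives $|\nabla f(x)|\le C|x|^2$.

Put $q=d^8$, $p=2^{-q}$ and $r=\sqrt{2\log(1/p)}$. Gaussian concentration gives $P(|X|>\sqrt d+y)\le e^{-y^2/2}$. With $\mathcal E$ a standard exponential variable, the ES of $f(X)$ at level $p$ is thus at most

$$\mu\,E\big(\sqrt d+\sqrt{r^2+2\mathcal E}\big)^3=\mu r^3(1+O(d^{-3})).$$

For a lower bound, consider the event

$$r-2\le\langle x^*,X\rangle\le r-1,\qquad|X-\langle x^*,X\rangle x^*|\le2\sqrt d .$$

It has probability at least $\frac34\Phi'(r-1)\ge2p$ for large $d$. On this event, the gradient bound gives $f(X)\ge\mu r^3(1-O(d^{-3}))$.

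If $e_1,e_2,e_3$ are the coordinate vectors of three distinct factors $X_1,X_2,X_3$, then

$$X_1X_2X_3=\frac18\sum_{z\in\{-1,1\}^3}z_1z_2z_3\,h_3(z_1e_1+z_2e_2+z_3e_3).$$

So Lemma 2 applies to $\gamma f(X)$ with $J=3$, $W=2$ and $\eta=1/2$. It produces a portfolio in time polynomial in $d$. Since $e^{-q}\le p/2$, both its VaR and its ES equal

$$H\gamma\mu r^3(1+O(d^{-3})).$$

By Lemma 3(1), $\gamma$ can be computed to inverse polynomial accuracy in polynomial time. A fully polynomial algorithm with $\varepsilon=d^{-3}$ would therefore determine $\mu$ within a factor $1+O(d^{-3})$.

The values of $\mu$ for consecutive clique numbers differ by a factor of at least $1+1/(3d^2)$. For large $d$, we could thus compute the clique number in randomized polynomial time. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$. □
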